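# Convergence to the optimal shape and time-uniform error estimates for an unfitted finite element shape gradient flow with an attainable target

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the long-time behavior of the $H^1$ shape gradient flow for planar $L^2$ tracking with a Neumann state equation, and of the cut finite element and cubic spline scheme of Gong, Ma and Zhang. The target is assumed to be attained on a smooth domain whose boundary satisfies a normal hyperbolicity condition of sufficiently high order and a sign condition. The shape Hessian is then compact and in general not elliptic. We prove that the optimal domain nevertheless attracts all sufficiently smooth nearby domains at an algebraic rate. For a smooth initial domain in its basin of attraction, elements of degree $k\ge2$ and spline spacing at most $h^{k+1/2}$, we stop the scheme at time $h^{-\gamma}$ with a suitable $\gamma<1$. The stopped scheme approximates the flow with error $O(\tau+h^k)$ on the whole half-line $t\ge0$. Its final domain differs from the optimal one by a set of area $O(h^k)$, for every small step size $\tau$ independent of $h$.

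**Keywords:** Shape optimization, shape gradient flow, unfitted finite element method, compact shape Hessian, long-time error estimate

## 1. Introduction

A standard way to reconstruct a domain from a measured field $u_d$ is to minimize
$$
J(\Omega)=\frac12\int_\Omega (u-u_d)^2\,dx,\qquad -\Delta u+u=f\ \text{ in }\Omega\subset\mathbb R^2,\quad \partial_\nu u=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}
$$
In practice one discretizes the state equation and moves the boundary along a regularized shape gradient until it comes to rest. The purpose of this paper is to bound the distance between the resulting domain and the optimal one.

Error estimates for discrete optimal shapes were obtained by Eppler, Harbrecht and Schneider [10] and by Kiniger and Vexler [17] under a coercivity condition on the shape Hessian. Tracking functionals with attainable data typically have compact Hessians instead (cf. [9]). Deckelnick, Herbert and Hinze [7, 8] proved that the shape derivative tends to zero along $W^{1,\infty}$ steepest descent. They also obtained subsequential convergence to a stationary shape under an a priori bound on the deformations. Hilbertian gradient flows for shape reconstruction were developed by Burger [3]. They are geometric analogues of the Landweber iteration, whose classical theory [14] assumes a tangential cone condition. Their slow progress motivates the inertial method in [6].

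Gong, Li and Rao [12] proposed to analyze shape optimization algorithms as discretizations of the $H^1$ shape gradient flow. Our starting point is the work of Gong, Ma and Zhang [13], who treat (1.1) with cut finite elements and a spline boundary. They obtain an error bound $C(T)(\tau+h^k)$ on $[0,T]$ for $\tau=O(h^k)$, assuming that the flow is smooth. The recent CutFEM analysis of PDE-driven boundary motion by Burman and Li [5] also concerns a fixed time interval. The experiments in [13] follow the flow until it is close to the optimal domain, but long-time behavior is left open there. The classical route to time-uniform estimates [15] requires exponential stability, which fails here. An algebraic decay rate combined with a Gronwall constant $e^{CT}$ would locate the optimal shape only up to a negative power of $|\log h|$.

We prove two results. Both require that $J$ vanish at a smooth domain $\Omega_*$ satisfying Assumption 2.2, which contains an integer order $m$.

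- If $m\ge11$, the flow and the descent method with a small fixed step exist for all time when started from a sufficiently smooth domain near $\Omega_*$. Their boundaries converge in $H^j$ at the rate $t^{-(m-j)/4}$ (Theorem 4.1).
- If $k\ge2$ and $m\ge4k+7$, the scheme of [13], started in the basin of attraction and stopped by an explicit rule, has error $O(\tau+h^k)$ uniformly in time. It finds $\Omega_*$ with accuracy $O(h^k)$ in area, using $o(h^{-1})$ steps of a fixed size (Theorem 5.1).

The data of the experiments in [13] satisfy the assumption for every $m$. Proposition 6.3 shows that for other data a restriction on $m$ is unavoidable.

Two observations drive the proofs. First, the Hessian factors through a transport operator along $\partial\Omega_*$, and normal hyperbolicity makes it dissipative in high Sobolev norms. We pass to the nonlinear problem by combining decay of low norms with slow growth of a high norm, in the spirit of [18]. Decay by interpolation is used as in [21]. Second, although the finite element error in the state is as large as the geometric error, the adjoint and velocity equations smooth it. The discrete velocity therefore responds to a geometric error through a nonnegative operator, up to a remainder that can be summed over times $o(h^{-1})$.

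Throughout, domains are interiors of Jordan curves, and $f,u_d\in C^\infty(\mathbb R^2)$. All domains considered stay in a bounded set, so we may take $f$ and $u_d$ compactly supported. We write $(\cdot,\cdot)_\Omega$ and $(\cdot,\cdot)_{1,\Omega}$ for the $L^2$ and $H^1$ inner products of scalar or vector functions, and $|\cdot|_j$ for the norm of $C^{j,1/2}$. The constants $c,C>0$ are independent of $h$, $\tau$, the spline spacing $\eta$, and time.

Section 2 introduces the flow and the assumption, and Section 3 recalls the scheme. Section 4 proves convergence of the flow, and Section 5 contains the error analysis. Examples and conclusions follow in Sections 6 and 7.

## 2. PDE-constrained shape optimization problems

On a domain $\Omega$, the state $u$, the adjoint state $p$ and the velocity $w$ are defined by
$$
(u,\chi)_{1,\Omega}=(f,\chi)_\Omega,\qquad (p,\chi)_{1,\Omega}=(u-u_d,\chi)_\Omega,\qquad (w,\chi)_{1,\Omega}=-dJ(\Omega,u,p;\chi) \tag{2.1}
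$$
for all scalar, respectively vector, $\chi\in H^1(\Omega)$. Here the Eulerian derivative is (cf. [13])
$$
\begin{aligned}
dJ(\Omega,u,p;\chi)&=\int_\Omega \mathbb S(u,p):\nabla\chi+\big(p\nabla f-(u-u_d)\nabla u_d\big)\cdot\chi\,dx,\\
\mathbb S(u,p)&=\nabla u\otimes\nabla p+\nabla p\otimes\nabla u+\Big(\tfrac12(u-u_d)^2+(f-u)p-\nabla u\cdot\nabla p\Big)\mathbb I .
\end{aligned}
$$

Fix a smooth reference domain $\hat\Omega$, and let $\mathcal U_j$ be the open set of orientation-preserving $C^{j,1/2}$ embeddings of its closure. For $\phi\in\mathcal U_j$, solve (2.1) on $\phi(\hat\Omega)$ and put
$$
W(\phi)=w\circ\phi,\qquad Y(\phi)=(\phi,\ u\circ\phi,\ p\circ\phi,\ w\circ\phi).
$$
The $H^1$ shape gradient flow is
$$
\partial_t\phi=W(\phi),\qquad \Omega(t)=\phi(t)(\hat\Omega). \tag{2.2}
$$

**Lemma 2.1.** *For $j\ge1$, the map $Y:\mathcal U_j\to C^{j,1/2}$ is smooth.*

*Proof.* After pullback, each component of (2.1) has the form
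$$
(\mathbb B\nabla U,\nabla\chi)_{\hat\Omega}+(\mathsf dU,\chi)_{\hat\Omega}=(S,\nabla\chi)_{\hat\Omega}+(g,\chi)_{\hat\Omega},
$$
with $\mathsf d=\det\nabla\phi$ and $\mathbb B=\mathsf d\,\nabla\phi^{-1}\nabla\phi^{-\top}$. The data $S,g$ are smooth functions of $\phi$, the preceding unknowns, and their first derivatives.

Let $\mathcal S(S,g)$ denote the solution for $\mathbb B=\mathbb I$ and $\mathsf d=1$. Schauder theory for the conormal problem [22] shows that $\mathcal S:C^{j-1,1/2}\to C^{j,1/2}$ is bounded. It also shows that the left side of the equivalent equation
$$
\mathcal S(\mathbb B\nabla U,\mathsf dU)=\mathcal S(S,g) \tag{2.3}
$$
defines an isomorphism of $C^{j,1/2}$. Superposition with a smooth function and inversion of operators are smooth maps, so the claim follows. ∎

Thus (2.2) has a unique maximal solution in $\mathcal U_j$, and Euler's method converges to it in $C^{j,1/2}$ on compact time intervals.

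Next we introduce the Gauss–Newton part of the Hessian. Let $\Omega$ be of class $C^{3,1/2}$. Define $Pg$ by $(Pg,\chi)_{1,\Omega}=(g,\chi)_\Omega$, and set
$$
b(\zeta)=(f-u)\zeta-\nabla u\cdot\nabla\zeta .
$$
The shape derivative $F\theta$ of the state in the direction $\theta$ is given by the classical formula [20, Chap. 3]
$$
(F\theta,\zeta)_{1,\Omega}=\int_\Gamma b(\zeta)\,\theta\cdot\nu\,ds .
$$
Since $\partial_\nu u=0$, only the tangential derivative of $\zeta$ occurs on $\Gamma$. The right side is therefore bounded by $C\|\zeta\|_{H^1}\|\theta\|_{H^1}$. Define $\mathcal H$ by
$$
(\mathcal H\theta,\chi)_{1,\Omega}=(F\theta,F\chi)_\Omega=\int_\Gamma b(PF\theta)\,\chi\cdot\nu\,ds. \tag{2.4}
$$
This operator is self-adjoint and nonnegative on $H^1(\Omega)^2$. Elliptic regularity and the identity $(F\theta,g)_\Omega=\int_\Gamma b(Pg)\,\theta\cdot\nu\,ds$ give
$$
\|PF\theta\|_{H^3}+\|\mathcal H\theta\|_{H^3}\le C\|\theta\|_{H^1},\qquad \|\mathcal H\theta\|_{H^1}\le C\|F\theta\|_{L^2}\le C\|\theta\|_{L^2(\Gamma)} . \tag{2.5}
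$$

Now let $\Omega_*$ be a smooth domain with boundary $\Gamma_*$. A prime denotes differentiation in the arc length $s$ of $\Gamma_*$. On $\Gamma_*$ put
$$
\beta=u_d',\qquad a=\partial_\nu^2u_d,\qquad \mathcal C=\{\beta=0\}.
$$

**Assumption 2.2.** For an integer $m\ge11$ the following hold.

- **(A1)** $J(\Omega_*)=0$.
- **(A2)** $|a|>(m+2)|\beta'|$ on $\mathcal C$.
- **(A3)** No component arc of $\Gamma_*\setminus\mathcal C$, oriented so that $u_d$ increases, starts at a point with $a>0$ and ends at a point with $a<0$.

**Remark 2.3.** By (A1) we have $\partial_\nu u_d=0$ on $\Gamma_*$, so $\Gamma_*$ is an invariant curve of the field $\nabla u_d$. The set $\mathcal C$ consists of the critical points of $u_d$ on this curve, and there $\beta'$ and $a$ are the eigenvalues of $\nabla^2u_d$. Thus (A2) is a rate condition of the kind used for normally hyperbolic manifolds [11].

Condition (A3) is automatic if $a$ has one sign on $\mathcal C$. It excludes arcs joining a nondegenerate local minimum of $u_d$ to a nondegenerate local maximum. If $f=u_d-\Delta u_d$ everywhere, such an arc can be replaced by neighboring gradient lines without changing $J=0$.

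## 3. The unfitted finite element method

### 3.1. Semi-discrete scheme

Let $t_n=n\tau$ with $0<\tau\le1$. Euler's method for (2.2) is the shape gradient descent method
$$
\phi^{n+1}=(\mathrm{id}+\tau w^n)\circ\phi^n,\qquad \Omega^n=\phi^n(\hat\Omega), \tag{3.1}
$$
where $u^n,p^n,w^n$ solve (2.1) on $\Omega^n$. When the initial domain $\Omega^0$ is smooth, we take $\hat\Omega=\Omega^0$ and $\phi^0=\phi(0)=\mathrm{id}$.

### 3.2. Finite element spaces

Consider a uniform grid of closed squares of side $h$. For a domain $G$, let $G_h$ be the union of the squares meeting $G$. Let $V_h(G)$ be the space of continuous piecewise $Q_k$ functions on $G_h$. Let $\mathcal F_h$ be the set of interior edges of $G_h$ that belong to a square meeting $\partial G$. With a fixed $\alpha>0$, set
$$
\mathscr J(v,\chi)=\alpha\sum_{E\in\mathcal F_h}\sum_{l=1}^kh^{2l-1}\int_E[\![\partial_\nu^lv]\!]\,[\![\partial_\nu^l\chi]\!]\,ds,\qquad \mathscr A(v,\chi)=(v,\chi)_{1,G}+\mathscr J(v,\chi).
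$$
The discrete solutions on $G$ satisfy
$$
\mathscr A(u_h,\chi)=(f,\chi)_G,\qquad \mathscr A(p_h,\chi)=(u_h-u_d,\chi)_G,\qquad \mathscr A(w_h,\chi)=-dJ(G,u_h,p_h;\chi) \tag{3.2}
$$
for all $\chi$ in $V_h(G)$, respectively $V_h(G)^2$. All integrals are evaluated exactly.

If $G$ satisfies a uniform interior cone condition and $h$ is small, then
$$
\|v\|_{H^1(G_h)}^2\le C\mathscr A(v,v)\qquad\text{for } v\in V_h(G). \tag{3.3}
$$
Indeed, a segment of length $O(h)$ inside a cone, chosen to avoid the vertices, joins each cut square to a square contained in $G$. Up to the first such square it crosses only edges of $\mathcal F_h$. This is the chain condition under which the ghost penalty estimate (3.3) holds; see [4] and [19, Lemma 4.2].

The Lagrange interpolant satisfies the standard bound
$$
\|v-I_hv\|_{H^1(G_h)}+\mathscr J(I_hv,I_hv)^{1/2}\le Ch^l\|v\|_{H^{l+1}(\mathbb R^2)},\qquad1\le l\le k. \tag{3.4}
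$$

### 3.3. Fully discrete scheme

Choose control points $x_i^0$ on $\partial\Omega^0$, equally spaced at arc length $\eta$. Given the points $x_i^n$, let $\Gamma^n_\eta$ be the periodic $C^2$ cubic spline through them with chord-length knots, and let $\Omega^n_\eta$ be its interior. Solve (3.2) on $G=\Omega_\eta^n$ to obtain $u_h^n,p_h^n,w_h^n$, and set
$$
x_i^{n+1}=x_i^n+\tau w_h^n(x_i^n). \tag{3.5}
$$
This is the method of [13]. It uses no additional regularization and no redistribution of control points.

## 4. Long-time behavior of the flow

In this section $\|\cdot\|_j$ is the norm of $H^j(\Gamma_*)$, defined by $\Lambda=(1-\partial_s^2)^{1/2}$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Gamma_*)$. We have $\|v\|_j\le C|v|_j\le C\|v\|_{j+1}$.

Let $X(s,z)=x(s)+z\nu(s)$ be tubular coordinates around $\Gamma_*$. For small $\rho$, let $\Omega_\rho$ be the domain bounded by $s\mapsto X(s,\rho(s))$. We put
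$$
r=(m-2)/4 .
$$

**Theorem 4.1.** *Under Assumption 2.2 there are $\delta_0,\tau_0,C>0$ with the following property. Let $\rho^0\in C^{m+1,1/2}(\Gamma_*)$ satisfy $|\rho^0|_{12}\le\delta_0$, and let $\tau\le\tau_0$. Then the flow (2.2) and the iteration (3.1) starting from $\Omega_{\rho^0}$ exist for all time. Moreover $\Omega(t)=\Omega_{\rho(t)}$ and $\Omega^n=\Omega_{\rho^n}$, where for $2\le j\le m$*
$$
\|\rho(t)\|_j\le C|\rho^0|_{m+1}(1+t)^{-(m-j)/4},\qquad \|\rho^n\|_j\le C|\rho^0|_{m+1}(1+t_n)^{-(m-j)/4}. \tag{4.1}
$$

### 4.1. Estimates for the linearized flow

Take $\hat\Omega=\Omega_*$. Extend $\rho\nu$ to a field $\theta_\rho$ by a fixed cutoff in $z$, so that $\Phi_\rho=\mathrm{id}+\theta_\rho$ maps $\Omega_*$ onto $\Omega_\rho$.

By (A1), the residual $(u-u_d)\circ\phi$ vanishes at $\phi=\mathrm{id}$, and its derivative there is $F$. The second derivative of $J$ at the identity is thus $(F\theta,F\chi)_{\Omega_*}$. Consequently
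$$
W(\mathrm{id})=0,\qquad DW(\mathrm{id})=-\mathcal H.
$$

On $\Gamma_*$ we have $f-u_d=-\Delta u_d=-a-\beta'$. Hence $b(\zeta)=L^*\zeta$ there, with
$$
Lv=\beta v'-av,\qquad L^*v=-\beta v'-(a+\beta')v.
$$
Let $\mathcal Ng$ solve $(\mathcal Ng,\chi)_{1,\Omega_*}=\langle g,\chi\rangle$, and put
$$
Bg=(P\mathcal Ng)|_{\Gamma_*},\qquad Mg=\nu\cdot\mathcal N(g\nu)|_{\Gamma_*}.
$$
Then
$$
F\theta_\rho=\mathcal NL\rho,\qquad \mathcal H\theta_\rho=\mathcal N(\nu L^*BL\rho),\qquad \nu\cdot\mathcal H\theta_\rho=A\rho,\quad A:=ML^*BL. \tag{4.2}
$$

By the calculus of boundary problems [2], $M$ and $B$ are classical pseudodifferential operators. Their principal symbols are those of the half-plane problems, namely $|\xi|^{-1}$ and $\frac12|\xi|^{-3}$. Both operators are symmetric, with
$$
\langle Mg,g\rangle=\|\mathcal N(g\nu)\|_{H^1}^2,\qquad \langle Bg,g\rangle=\|\mathcal Ng\|_{L^2}^2 .
$$
They are thus elliptic, positive and injective, so
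$$
\langle M^{-1}g,g\rangle\simeq\|g\|_{1/2}^2,\qquad\langle Bg,g\rangle\simeq\|g\|_{-3/2}^2. \tag{4.3}
$$
The operator $A$ has order $-2$, and its symbol of that order vanishes on $\mathcal C\ne\emptyset$.

**Lemma 4.2.** *For smooth $v$ we have $\|v\|_{-3/2}\le C\|Lv\|_{-3/2}$.*

*Proof.* By (A2), $\mathcal C$ is the union of the disjoint compact sets $\mathcal C_\pm=\mathcal C\cap\{\pm a>0\}$. Only finitely many arcs of $\Gamma_*\setminus\mathcal C$ have one end in each set. By (A3), the field $\beta\partial_s$ points toward $\mathcal C_+$ on these arcs.

After these arcs are deleted, each remaining component meets exactly one of $\mathcal C_\pm$. Let $I_\pm$ consist of the components meeting $\mathcal C_\pm$, together with the adjacent closed two thirds of the deleted arcs. The interiors of $I_\pm$ cover $\Gamma_*$, we have $I_\pm\cap\mathcal C=\mathcal C_\pm$, and $I_\pm$ is forward invariant under $\pm\beta\partial_s$. Split a smooth function $\chi$ as $\chi_++\chi_-$ by a fixed subordinate partition of unity.

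The solution $y=e^{tL^*}\chi_+$ of the transport equation $\partial_ty=L^*y$ remains supported in $I_+$. Its derivatives $y_i=\partial_s^iy$, $0\le i\le2$, satisfy
$$
\frac12\frac d{dt}\int e^{-2Ku_d}y_i^2\le-\int\Big(a+(i+\tfrac12)\beta'+K\beta^2\Big)e^{-2Ku_d}y_i^2+C_K\|y_i\|_0\sum_{l<i}\|y_l\|_0 .
$$
By (A2) and compactness, the bracket is positive on $I_+$ for large $K$. Induction on $i$ gives $\|e^{tL^*}\chi_+\|_i\le Ce^{-ct}\|\chi\|_i$ for $i\le2$, and interpolation gives the same for $i=3/2$.

Replacing $u_d$ by $-u_d$ yields this bound for $e^{-tL^*}\chi_-$. The lemma now follows from
$$
\langle v,\chi_\pm\rangle=\mp\int_0^\infty\langle Lv,e^{\pm tL^*}\chi_\pm\rangle\,dt. \qquad ∎
$$

**Lemma 4.3.** *Let $R_\tau=I-\tau A$ with $\tau$ sufficiently small. For integers $2\le i\le j\le m$,*
$$
\|R_\tau^nv\|_i\le C(1+t_n)^{-(j-i)/4}\|v\|_j .
$$

*Proof.* By density we may take $v$ smooth. Put
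$$
y=\Lambda^{j-2}v,\qquad D=\beta\partial_s+\tfrac12\beta',\qquad Z=\|Dy\|_0+\|y\|_0.
$$
If $T_1,T_2$ are classical operators with principal symbols $|\xi|^\sigma$ and $|\xi|^{-\sigma}$, the commutator formula gives
$$
T_1LT_2\,y=(L+\sigma\beta')y+O\big(\|Ly\|_{-1}+\|y\|_{-1}\big)\quad\text{in }L^2 .
$$
The remainder is $O(Z^{1/2}\|y\|_{-1}^{1/2})$, because $\|Ly\|_{-1}^2\le\|Ly\|_0\|Ly\|_{-2}\le CZ\|y\|_{-1}$. We use this with $\sigma=j-2$ and $\sigma=-j-1$ to obtain
$$
\begin{aligned}
2\langle\Lambda^{2j}Av,v\rangle&=\big\langle2\Lambda^{j+1}BL\Lambda^{2-j}y,\ \Lambda^{-j-1}LM\Lambda^{j+2}y\big\rangle\\
&\ge\|(L-\tfrac32\beta')y\|_0^2-(j-\tfrac12)^2\|\beta'y\|_0^2-CZ^{3/2}\|y\|_{-1}^{1/2}.
\end{aligned}
$$

We have $L-\frac32\beta'=D-q$ with $q=a+2\beta'$. After integration by parts, the first two terms on the right equal
$$
\|Dy\|_0^2+\int\Big(q^2+\beta q'-(j-\tfrac12)^2\beta'^2\Big)y^2\,ds .
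$$
By (A2) the bracket is positive on $\mathcal C$. It is therefore at least $c-K\beta^2$ everywhere, for some $K$. Moreover,
$$
\|\beta y\|_0^2\le\|\beta y\|_1\|\beta y\|_{-1}\le CZ\|y\|_{-1}.
$$
Young's inequality and interpolation now give
$$
\langle\Lambda^{2j}Av,v\rangle\ge c\|v\|_{j-2}^2-C\|v\|_{-3/2}^2 .
$$

On the other hand, $\langle M^{-1}Av,v\rangle=\langle BLv,Lv\rangle\ge c\|v\|_{-3/2}^2$ by (4.3) and Lemma 4.2. For large $K'$, the equivalent inner product $[v,\chi]_j=\langle(\Lambda^{2j}+K'M^{-1})v,\chi\rangle$ on $H^j$ thus satisfies $[Av,v]_j\ge c\|v\|_{j-2}^2$. Since $\|Av\|_j\le C\|v\|_{j-2}$, we obtain for small $\tau$
$$
[R_\tau v,R_\tau v]_j\le[v,v]_j-c\tau\|v\|_{j-2}^2. \tag{4.4}
$$
This proves the case $i=j$.

For $i<j$, let $\|v\|_j=1$ and $E_n=[R_\tau^nv,R_\tau^nv]_i$. Apply (4.4) at the level $i$, and interpolate $H^i$ between $H^{i-2}$ and $H^j$. This gives
$$
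E_{n+1}\le E_n-c\tau E_n^{1+2/(j-i)}.
$$
Hence $E_n^{-2/(j-i)}\ge c(1+t_n)$, as claimed. ∎

### 4.2. Estimates for the nonlinear terms

We use the Hölder calculus of [16, Appendix A]. For $j\ge0$, smooth $\Psi$ and bounded $|v|_0$,
$$
|vg|_j\le C(|v|_j|g|_0+|v|_0|g|_j),\qquad|\Psi(\cdot,v)-\Psi(\cdot,0)|_j\le C|v|_j. \tag{4.5}
$$
For $j\ge1$,
$$
|v\circ\xi|_j\le C(|v|_j+|v|_1|\xi-\mathrm{id}|_j),\qquad|\xi^{-1}-\mathrm{id}|_j\le C|\xi-\mathrm{id}|_j. \tag{4.6}
$$
Here $|\xi-\mathrm{id}|_1$ must be bounded in the first inequality and small in the second.

**Lemma 4.4.** *Let $\rho\in C^{m+1,1/2}$ with $|\rho|_2$ sufficiently small, and let $1\le j\le m+1$. The solutions of (2.1) on $\Omega_\rho$ satisfy*
$$
|u-u_d|_j+|p|_j+|w|_j\le C|\rho|_j,\qquad|W(\Phi_\rho)+\mathcal H\theta_\rho|_j\le C|\rho|_1|\rho|_j .
$$
*In addition, $|\mathcal H\theta_\rho|_{m+1}\le C|\rho|_{m-1}$.*

*Proof.* Say that a function $U=U(\rho)$ on $\Omega_*$ has type $l\in\{0,1\}$ if $U=U_0+U_1\rho+U_2(\rho)$, where $U_0$ is smooth, $U_1$ is linear, and
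$$
|U_1\rho|_{j-l}\le C|\rho|_j,\qquad|U_2(\rho)|_{j-l}\le C|\rho|_1|\rho|_j\qquad(1\le j\le m+1).
$$
Functions of type 0 and their gradients have type 1. By Taylor's formula and (4.5), smooth functions of quantities of type 1 have type 1. In particular, $\mathbb B$ and $\mathsf d$ have type 1.

Suppose that $S,g$ in (2.3) have type 1, and write that equation as
$$
U=\mathcal S(S,g)-\mathcal S\big((\mathbb B-\mathbb I)\nabla U,(\mathsf d-1)U\big).
$$
With $U_0=\mathcal S(S_0,g_0)$ we get
$$
|U-U_0|_j\le C\big(|\rho|_j+|\rho|_1|U-U_0|_j+|\rho|_j|U-U_0|_1\big).
$$
Absorption, first for $j=1$ and then for general $j$, gives $|U-U_0|_j\le C|\rho|_j$. Inserting this bound into the equation shows that $U$ has type 0.

We apply this successively to the pullbacks of $u$, $p$ and $w$. By (A1), the constant terms of the pullbacks of $u-u_d$, $p$ and $w$ vanish. The linear term of $W$ is $-\mathcal H\theta_\rho$. Together with (4.6), this proves the first two estimates.

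The last estimate follows from (4.2). In Hölder spaces $L$ and $L^*$ each lose one derivative, $B$ gains three, and $\mathcal N$ gains one. ∎

**Lemma 4.5.** *Under the same hypotheses, one step of (3.1) maps $\Omega_\rho$ to a domain $\Omega_{\rho^+}$. There is a function $V=(V_1,V_2)$ on $\Gamma_*$ such that*
$$
\rho^+\circ(\mathrm{id}+\tau V_1)=\rho+\tau V_2,\qquad|V|_1\le C|\rho|_1,\qquad|V|_{m+1}\le C\big(\|\rho\|_m+|\rho|_1|\rho|_{m+1}\big). \tag{4.7}
$$
*Furthermore,*
$$
\rho^+=R_\tau\rho+\tau Q,\qquad|Q|_j\le C|\rho|_1|\rho|_{j+1}\quad(1\le j\le m). \tag{4.8}
$$

*Proof.* Write $W=W(\Phi_\rho)|_{\Gamma_*}$. The point $X(s,\rho)+\tau W$ has tubular coordinates $(s,\rho)+\tau V$, where
$$
V=\int_0^1D(X^{-1})\big(X(s,\rho)+t\tau W\big)\,W\,dt .
$$
By (4.5) and Lemma 4.4,
$$
\big|V+D(X^{-1})|_{\Gamma_*}\mathcal H\theta_\rho\big|_j\le C|\rho|_1|\rho|_j\qquad(1\le j\le m+1).
$$
This gives (4.7) and $|V|_j\le C|\rho|_j$. The second row of $D(X^{-1})|_{\Gamma_*}$ is $\nu^\top$, so also $|V_2+A\rho|_j\le C|\rho|_1|\rho|_j$. By (4.6), $|\rho^+|_j\le C|\rho|_j$. Finally,
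$$
Q=V_2+A\rho-V_1\int_0^1(\rho^+)'\circ(\mathrm{id}+t\tau V_1)\,dt,
$$
and (4.8) follows from (4.5) and (4.6). ∎

### 4.3. Proof of Theorem 4.1

We treat the iteration first. Let $\delta=|\rho^0|_{m+1}$. For a small $\kappa$ to be fixed, suppose that
$$
|\rho^l|_1\le\kappa(1+t_l)^{-9/4},\qquad|\rho^l|_8\le\kappa\qquad(0\le l\le n). \tag{4.9}
$$
Then $\rho^{n+1}$ is defined by Lemma 4.5. Set
$$
Z_n=\max_{l\le n}\big(\|\rho^l\|_m+(1+t_l)^r\|\rho^l\|_2\big).
$$

**Estimate of the highest norm.** The bound (4.8) loses a derivative, which we recover by following the boundary points. Define $\xi^0=\mathrm{id}$, $\xi^{l+1}=\xi^l+\tau V_1^l\circ\xi^l$ and $z^l=\rho^l\circ\xi^l$. By (4.7),
$$
z^{l+1}=z^l+\tau V_2^l\circ\xi^l.
$$
Summation using (4.9) gives $|\xi^l-\mathrm{id}|_1+|z^l|_1\le C\kappa$. For $y_l=|\xi^l-\mathrm{id}|_{m+1}+|z^l|_{m+1}$, the estimates (4.6) and (4.7) imply
$$
|\rho^l|_{m+1}\le Cy_l,\qquad y_{l+1}\le(1+C\tau|\rho^l|_1)y_l+C\tau Z_n .
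$$
Hence
$$
|\rho^l|_{m+1}\le C(\delta+t_lZ_n)\qquad(l\le n). \tag{4.10}
$$

**Estimate of the lower norms.** From (4.8)–(4.10) we obtain
$$
\|Q^l\|_m\le C\kappa(1+t_l)^{-5/4}(\delta+Z_n),\qquad\|Q^l\|_7\le C\kappa(1+t_l)^{-r}Z_n .
$$
We apply Lemma 4.3 to the formula
$$
\rho^{n+1}=R_\tau^{n+1}\rho^0+\tau\sum_{l=0}^nR_\tau^{n-l}Q^l. \tag{4.11}
$$
The $H^m$ norm of the sum is at most $C\kappa(\delta+Z_n)$.

For the $H^2$ norm we split the sum. When $l\le n/2$, we use the bound from $H^m$ to $H^2$, which is $C(1+t_n)^{-r}$. When $l>n/2$, we use the bound from $H^7$ to $H^2$, which is the summable kernel $C(1+t_{n-l})^{-5/4}$. Both parts are at most $C\kappa(1+t_n)^{-r}(\delta+Z_n)$.

The same estimates hold at the earlier steps, so $Z_{n+1}\le C\delta+C\kappa Z_n$. For small $\kappa$ this gives $Z_{n+1}\le C\delta$.

The argument applies equally with $11$ in place of $m$, and we fix $\kappa$ small enough for both values. For the value $11$ it yields
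$$
(1+t_{n+1})^{9/4}|\rho^{n+1}|_1+|\rho^{n+1}|_8\le C|\rho^0|_{12}\le C\delta_0 .
$$
If $\delta_0$ is small, (4.9) therefore holds for all $n$ by induction. Interpolation between $H^2$ and $H^m$ proves (4.1) for $\rho^n$.

**Passage to the flow.** Start from $\phi^0=\Phi_{\rho^0}$. Lemma 4.4, (4.6) and (4.10) give
$$
|\phi^n-\mathrm{id}|_1\le C\delta_0,\qquad|W(\phi^n)|_{m+1}\le C\delta(1+t_n)+C|\rho^n|_1|\phi^n-\mathrm{id}|_{m+1}.
$$
Thus $|W(\phi^n)|_{m+1}$ is bounded on bounded time intervals, uniformly in $\tau$. Letting $\tau\to0$ transfers these bounds and (4.1) to the maximal solution of (2.2) in $\mathcal U_{m+1}$.

If its existence time were finite, $\phi(t)$ would converge in $C^{m+1,1/2}$ to a map that is $C^1$-close to the identity. That map is an embedding, which contradicts maximality. ∎

We record one further consequence. By (4.1) and (4.8), $\|Q^l\|_2\le C\delta^2(1+t_l)^{-r}$. Letting $\tau\to0$ in (4.11) gives
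$$
\|\rho(t)-e^{-tA}\rho^0\|_2\le C|\rho^0|_{m+1}^2. \tag{4.12}
$$

### 4.4. The basin of attraction

Let $\mathcal B$ be the set of smooth domains $\Omega^0$ whose flow exists in $\mathcal U_{m+2}$ on some interval $[0,T_0]$, $T_0\ge0$, and reaches a domain $\Omega_\rho$ with $|\rho|_{12}<\delta_0$. This set contains all smooth domains close to $\Omega_*$ in $C^{12,1/2}$. It also contains every domain whose flow is smooth and converges smoothly to $\Omega_*$, however large the deformation. By Lemma 2.1 it is open among smooth domains.

**Corollary 4.6.** *Let Assumption 2.2 hold, let $\Omega^0\in\mathcal B$, and let $\tau$ be sufficiently small. Then the domains $\Omega^n$ are uniformly of class $C^{m-1,1/2}$. The maps $\phi^n$ are uniformly bi-Lipschitz and bounded in $C^{2,1/2}$. With $d_H$ the Hausdorff distance,*
$$
\begin{aligned}
|u^n-u_d|_j+|p^n|_j+|w^n|_j&\le C(1+t_n)^{-(m-1-j)/4}\qquad(1\le j\le m-1),\\
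|\Omega^n\triangle\Omega_*|+d_H(\partial\Omega^n,\Gamma_*)&\le C(1+t_n)^{-r}.
\end{aligned} \tag{4.13}
$$
*The same statements hold for the flow, and*
$$
|\partial_tY(\phi(t))|_1\le C(1+t)^{-r}. \tag{4.14}
$$

*Proof.* On $[0,T_0]$ we use the convergence of Euler's method in $\mathcal U_{m+2}$. For small $\tau$, the last iterate in this interval satisfies the hypothesis of Theorem 4.1, with $|\rho|_{m+1}\le C$. That theorem and Lemma 4.4 give the uniform regularity and (4.13).

The bounds on $\phi^n$ follow from (3.1), (4.6) and $\sum_n\tau|w^n|_2\le C$. The flow is treated in the same way. Finally, $\phi(t)$ converges in $\mathcal U_1$, so $DY$ is bounded along the trajectory. Then (4.14) follows from $|\partial_t\phi|_1\le C(1+t)^{-r}$. ∎

## 5. Error analysis

**Theorem 5.1.** *Let $k\ge2$, let Assumption 2.2 hold with $m\ge4k+7$, and let $\Omega^0\in\mathcal B$. Fix $\gamma$ with $4k/(m-6)\le\gamma<1$. There are $h_0,\tau_0,C>0$ such that the following holds for*
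$$
h\le h_0,\qquad\tau\le\tau_0,\qquad\eta\le h^{k+1/2},\qquad N=\lceil h^{-\gamma}/\tau\rceil .
$$

*(i) The scheme of Section 3.3 is well defined for $0\le n\le N$. Each $\Gamma_\eta^n$ is a Jordan curve, and there is a bi-Lipschitz map $\phi_h^n$ of $\overline{\Omega^0}$ onto $\overline{\Omega_\eta^n}$ with $\phi_h^n(x_i^0)=x_i^n$.*

*(ii) Put $Y_h^n=(\phi_h^n,\ u_h^n\circ\phi_h^n,\ p_h^n\circ\phi_h^n,\ w_h^n\circ\phi_h^n)$ for $n\le N$, and $Y_h^n=Y_h^N$ for $n>N$. Then*
$$
\sup_{n\ge0}\|Y_h^n-Y(\phi(t_n))\|_{H^1(\Omega^0)}\le C(\tau+h^k).
$$

*(iii) The final domain satisfies*
$$
|\Omega_\eta^N\triangle\Omega_*|\le Ch^k,\qquad d_H(\Gamma_\eta^N,\Gamma_*)\le Ch^k|\log h|^{1/2}.
$$

**Remark 5.2.** The constants depend on the data and on $\Omega^0,m,k,\alpha,\gamma$. The bounds in (iii) contain no term in $\tau$, so one may take $\tau=\tau_0$ on every mesh. We make no claim about iterates computed after step $N$.

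Below, $\Omega$ denotes any one of the domains $\Omega^n$ from (3.1). By Corollary 4.6, their extension, trace, cone and elliptic regularity constants are uniform.

Functions on $\Omega$ are extended to compactly supported functions on $\mathbb R^2$ by an operator bounded in all the Sobolev norms used. The state is extended as $u_d$ plus the extension of $u-u_d$. By (4.13),
$$
\|(u^n-u_d,\,p^n,\,w^n)\|_{W^{k+1,\infty}(\mathbb R^2)}\le\epsilon_n:=C(1+t_n)^{-(m-k-2)/4},\qquad\sum_{n\ge0}\tau\epsilon_n\le C. \tag{5.1}
$$
If $\|\theta\|_{W^{1,\infty}(\Omega)}$ is small, the maps $\mathrm{id}+t\theta$, $0\le t\le1$, extend to uniformly bi-Lipschitz homeomorphisms of the plane. The domain $(\mathrm{id}+\theta)(\Omega)$ then satisfies a uniform cone condition, so (3.3) applies to it.

### 5.1. Construction and estimation of the auxiliary map

**Lemma 5.3.** *Let $y_i$ be cyclically ordered points on $\Gamma=\partial\Omega$ with gaps at most $C\eta$. Let $e\in W^{1,\infty}(\Omega)^2$, and suppose that $\kappa=\|e\|_{W^{1,\infty}}+\eta$ is small. Then the chord-length spline through the points $x_i=y_i+e(y_i)$ bounds the domain $(\mathrm{id}+e+\psi)(\Omega)$, where $\psi(y_i)=0$ and*
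$$
\|\psi\|_{W^{1,\infty}(\Omega)}\le C\kappa,\qquad\|\psi\|_{H^1(\Omega)}\le C\eta^{1/2}\kappa,\qquad\|\psi\|_{L^2(\Gamma)}\le C\eta\kappa .
$$

*Proof.* Parametrize $\Gamma$ by arc length as $y(s)$, with $y(s_i)=y_i$ and $T_i=y'(s_i)$. The chord lengths and directions satisfy
$$
\ell_i=|x_{i+1}-x_i|=(s_{i+1}-s_i)(1+O(\kappa)),\qquad c_i=(x_{i+1}-x_i)/\ell_i=T_i+O(\kappa).
$$
With $\mu_i=\ell_i/(\ell_{i-1}+\ell_i)$, the nodal slopes $d_i$ of the spline solve (cf. [1, Chap. IV])
$$
\mu_id_{i-1}+2d_i+(1-\mu_i)d_{i+1}=3\big(\mu_ic_{i-1}+(1-\mu_i)c_i\big).
$$
By diagonal dominance, the inverse matrix has maximum norm at most one. The vectors $T_i$ solve the system up to $O(\kappa)$, so $d_i=T_i+O(\kappa)$. On the $i$th interval, the derivative of the spline is an affine combination of $d_i,d_{i+1},c_i$ with bounded weights. It therefore equals $T_i+O(\kappa)$.

Reparametrize this interval affinely over $[s_i,s_{i+1}]$, and call the resulting curve $\tilde y$. The function $\psi_0=\tilde y-y-e\circ y$ vanishes at each $s_i$ and satisfies $|\psi_0'|\le C\kappa$. Hence $|\psi_0|\le C\eta\kappa$.

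In tubular coordinates $(s,z)$ around $\Gamma$, set $\psi=\psi_0(s)(1-|z|/\eta)_+$. The three bounds follow. The homeomorphism $\mathrm{id}+e+\psi$ of the plane maps $\Gamma$ onto the spline, and hence maps $\Omega$ onto its interior. ∎

### 5.2. Consistency estimate

The next lemma identifies the leading part of the velocity error. We allow $h=0$, in which case $u_h,p_h,w_h$ denote the exact solutions of (2.1) on $G$.

**Lemma 5.4.** *Let $\Omega=\Omega^n$ and $\epsilon=\epsilon_n$. Let $\Theta=\mathrm{id}+\theta$ with $\lambda=\|\theta\|_{W^{1,\infty}(\Omega)}$ small, and let $u_h,p_h,w_h$ solve (3.2) on $G=\Theta(\Omega)$ with $h$ small. Put*
$$
\mathcal E=h^k+\|\theta\|_{H^1(\Omega)},\qquad\omega=\epsilon+h+\lambda+\|u_h-u\|_{W^{1,\infty}(G)}.
$$
*Then*
$$
\|u_h-u\|_{H^1(G)}+\|u_h\circ\Theta-u\|_{H^1(\Omega)}+\|p_h\circ\Theta-p\|_{H^1(\Omega)}\le C\mathcal E, \tag{5.2}
$$
$$
\|w_h\circ\Theta-w+\mathcal H\theta\|_{H^1(\Omega)}\le C\omega\mathcal E. \tag{5.3}
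$$
*If $h>0$, then also*
$$
\|u_h-u\|_{W^{1,\infty}(G)}\le Ch^{-1}\mathcal E,\qquad\|w_h\circ\Theta-w\|_{W^{1,\infty}(\Omega)}\le C(h^{-1}\omega\mathcal E+\epsilon\lambda). \tag{5.4}
$$

*Proof.* For $h=0$, read $V_h(G)=H^1(G)$, $I_h=I$ and $\mathscr J=0$. Write $\hat\chi=\chi\circ\Theta$. In identities involving a test function $\chi$, the symbol $O(\delta)$ denotes a term bounded by $C\delta\|\chi\|_{H^1(G)}$.

For $\ell_G(\chi)=(S,\nabla\chi)_G+(g,\chi)_G$, a change of variables gives the two estimates
$$
\ell_G(\chi)-\ell_\Omega(\hat\chi)=O\big(\mathcal E\|(S,g)\|_{W^{1,\infty}(\mathbb R^2)}\big), \tag{5.5}
$$
$$
\ell_G(\chi)-\ell_\Omega(\hat\chi)=O\big(\lambda\|(S,g)\|_{H^1(\mathbb R^2)}\big). \tag{5.6}
$$
Both use $S\circ\Theta-S=\int_0^1\big(\nabla S\circ(\mathrm{id}+t\theta)\big)\theta\,dt$ and the same formula for $g$.

We also use Strang's argument. Suppose that $\mathscr A(y_h,\chi)=(y,\chi)_{1,G}+O(\delta)$ on $V_h(G)$. Testing with $\chi=y_h-I_hy$ gives
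$$
\mathscr A(\chi,\chi)^{1/2}\le C\delta+\|y-I_hy\|_{H^1(G)}+\mathscr J(I_hy,I_hy)^{1/2}. \tag{5.7}
$$

**Estimate for the state.** Let $v=u_h-u$ and $\mathcal R(\chi)=\int_Gb(\chi)\,dx$. The state equation says that $\int_\Omega b(\hat\chi)\,dx=0$. Hence (5.5) gives $\mathcal R(\chi)=O(\mathcal E)$ on $H^1(G)$. The discrete state equation reads
$$
(v,\chi)_{1,G}+\mathscr J(u_h,\chi)=\mathcal R(\chi)\qquad\text{for }\chi\in V_h(G). \tag{5.8}
$$
By (5.7) and (3.4),
$$
\|v\|_{H^1(G)}+\mathscr J(u_h,u_h)^{1/2}\le C\mathcal E.
$$
The first bound in (5.4) follows by applying (3.3) and the inverse inequality to $u_h-I_hu$.

**Expansion of the state in a negative norm.** We claim that
$$
|(\hat v-F\theta,g)_\Omega|\le C(h+\lambda)\mathcal E\|g\|_{H^1(\Omega)}. \tag{5.9}
$$
Let $\|g\|_{H^1}=1$ and $\zeta=Pg$, so that $\|\zeta\|_{H^3}+\|b(\zeta)\|_{H^2}\le C$. By (5.6), the quantity $(\hat v,g)_\Omega=(\hat v,\zeta)_{1,\Omega}$ differs from $(v,\zeta)_{1,G}$ by at most $C\lambda\mathcal E$. By (5.8) with $\chi=I_h\zeta$ and (3.4), the latter differs from $\mathcal R(\zeta)$ by at most $Ch\mathcal E$.

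Now consider
$$
\varphi(t)=\int_\Omega b(\zeta)\circ(\mathrm{id}+t\theta)\,\det(\mathbb I+t\nabla\theta)\,dx .
$$
We have $\varphi(0)=0$ and $\varphi(1)=\mathcal R(\zeta)$. Moreover,
$$
\varphi'(0)=\int_\Gamma b(\zeta)\,\theta\cdot\nu\,ds=(F\theta,g)_\Omega,\qquad|\varphi''(t)|\le C\|b(\zeta)\|_{H^2}\,\lambda\|\theta\|_{H^1}.
$$
Taylor's formula proves (5.9).

**Estimate for the adjoint state.** Let $p_1=PF\theta$, so that $\|p_1\|_{H^3}\le C\mathcal E$ by (2.5). By (5.5) and (5.1),
$$
(u-u_d,\chi)_G=(p,\chi)_{1,G}+O(\epsilon\mathcal E).
$$
A change of variables, (5.9) and (5.6) give
$$
(v,\chi)_G=(p_1,\hat\chi)_{1,\Omega}+O((h+\lambda)\mathcal E)=(p_1,\chi)_{1,G}+O((h+\lambda)\mathcal E).
$$
Apply (5.7) with $y=p+p_1$. The interpolation terms are at most $C(\epsilon h^k+h\mathcal E)$, so
$$
\|p_h-p-p_1\|_{H^1(G)}\le C(\epsilon+h+\lambda)\mathcal E. \tag{5.10}
$$
Since $\|y\circ\Theta-y\|_{H^1(\Omega)}\le C\mathcal E\|y\|_{W^{2,\infty}}$, we obtain (5.2).

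**Estimate for the velocity.** Put
$$
\mathbb S_1=\nabla u\otimes\nabla p_1+\nabla p_1\otimes\nabla u+b(p_1)\mathbb I,
$$
and expand $dJ$ around $(u,p)$. Products of $v$ with $p$ or $u-u_d$, including their first derivatives, are bounded in $L^2(G)$ by $C\epsilon\mathcal E$. Products of $v$ with $v$ or $p_h-p$ are bounded likewise by $C\|v\|_{W^{1,\infty}}\mathcal E$. With (5.10) we get
$$
dJ(G,u_h,p_h;\chi)=dJ(G,u,p;\chi)+\int_G\mathbb S_1:\nabla\chi+(p_1\nabla f-v\nabla u)\cdot\chi\,dx+O(\omega\mathcal E).
$$
By (5.5) and (5.1), the first term on the right equals $-(w,\chi)_{1,G}+O(\epsilon\mathcal E)$.

We transfer the integral to $\Omega$ by (5.6) and a change of variables in the term containing $v$. Then we apply (5.9) with $g=\nabla u\cdot\hat\chi$. Up to $O(\omega\mathcal E)$, the result is
$$
\int_\Omega\mathbb S_1:\nabla\hat\chi+\big(p_1\nabla f-(F\theta)\nabla u\big)\cdot\hat\chi\,dx .
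$$
The equations $\Delta u=u-f$ and $\Delta p_1=p_1-F\theta$, together with their Neumann conditions, imply
$$
\operatorname{div}\mathbb S_1=p_1\nabla f-(F\theta)\nabla u\ \text{ in }\Omega,\qquad\mathbb S_1\nu=b(p_1)\nu\ \text{ on }\Gamma .
$$
By (2.4), the last integral therefore equals $(\mathcal H\theta,\hat\chi)_{1,\Omega}$. One more application of (5.6) yields
$$
\mathscr A(w_h,\chi)=(w-\mathcal H\theta,\chi)_{1,G}+O(\omega\mathcal E).
$$

By (5.7), (3.4) and (2.5), the function $w_h-I_h(w-\mathcal H\theta)$ has $\mathscr A$-norm at most $C\omega\mathcal E$. Estimate (5.3) follows, because
$$
\|w\circ\Theta-w\|_{H^1(\Omega)}\le C\epsilon\mathcal E,\qquad\|(\mathcal H\theta)\circ\Theta-\mathcal H\theta\|_{H^1(\Omega)}\le C\lambda\mathcal E .
$$

For $h>0$, (3.3) and the inverse inequality bound the same finite element function in $W^{1,\infty}$ by $Ch^{-1}\omega\mathcal E$. Since $H^3\subset W^{1,\infty}$ and $\omega\ge h$, we also have
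$$
\|I_h\mathcal H\theta\|_{W^{1,\infty}}+\|I_hw-w\|_{W^{1,\infty}}\le C\mathcal E\le Ch^{-1}\omega\mathcal E.
$$
Finally, $\|w\circ\Theta-w\|_{W^{1,\infty}}\le C\epsilon\lambda$. This proves (5.4). ∎

### 5.3. Stability estimate

Let $\mathcal H_n$ be the operator (2.4) on $\Omega^n$. These operators are self-adjoint, nonnegative and uniformly bounded. For small $\tau$ we therefore have
$$
\|(I-\tau\mathcal H_n)e\|_{H^1(\Omega^n)}\le\|e\|_{H^1(\Omega^n)}. \tag{5.11}
$$
A change of variables and (5.1) give
$$
\|e\|_{H^1(\Omega^{n+1})}\le(1+C\tau\epsilon_n)\|e\circ(\mathrm{id}+\tau w^n)\|_{H^1(\Omega^n)}, \tag{5.12}
$$
and the same inequality holds in $W^{1,\infty}$.

**Lemma 5.5.** *Under the hypotheses of Theorem 5.1, the scheme is well defined for $n\le N$. There are maps $\Theta^n=\mathrm{id}+\theta^n$ with $\Theta^n(\Omega^n)=\Omega_\eta^n$ and $\Theta^n(\phi^n(x_i^0))=x_i^n$, such that*
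$$
\|\theta^n\|_{H^1(\Omega^n)}\le Ch^k,\qquad\|\theta^n\|_{W^{1,\infty}(\Omega^n)}\le Ch^{k-1}.
$$

*Proof.* The points $y_i^n=\phi^n(x_i^0)$ have gaps at most $C\eta$. We construct fields $e^n$ on $\Omega^n$ with $x_i^n=y_i^n+e^n(y_i^n)$, beginning with $e^0=0$.

Given $e^n$, take $\psi^n$ from Lemma 5.3 and set $\theta^n=e^n+\psi^n$. Define $e^{n+1}$ by
$$
e^{n+1}\circ(\mathrm{id}+\tau w^n)=e^n+\tau(w_h^n\circ\Theta^n-w^n). \tag{5.13}
$$
Since $\Theta^n(y_i^n)=x_i^n$, the update (3.5) shows that $e^{n+1}$ has the required values at the points $y_i^{n+1}$.

Write $E_l=\|e^l\|_{H^1}$ and $D_l=\|e^l\|_{W^{1,\infty}}$. Let $n<N$, and suppose that for some $K\ge1$
$$
E_l\le Kh^k,\qquad D_l\le Kh^{k-1}\qquad(0\le l\le n). \tag{5.14}
$$
In what follows $h$ is small depending on $K$, while the constants $C$ do not depend on $K$. Since $k\ge2$ and $\eta\le h^{k+1/2}$, Lemma 5.3 applies and gives
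$$
\|\psi^l\|_{H^1}\le CKh^{k+1/4}\le h^k,\qquad\|\psi^l\|_{L^2(\partial\Omega^l)}\le CKh^{k+3/2}\le h^{k+1}.
$$
In particular, $\|\mathcal H_l\psi^l\|_{H^1}\le Ch^{k+1}$ by (2.5).

In Lemma 5.4 we thus have $\mathcal E_l\le E_l+2h^k$ and, by (5.4), $\omega_l\le\epsilon_l+CKh$. Therefore
$$
\sum_{l\le n}\tau\omega_l\le C+CKh^{1-\gamma}\le C. \tag{5.15}
$$

By (5.3), the right side of (5.13) at step $l$ equals $(I-\tau\mathcal H_l)e^l-\tau\mathcal H_l\psi^l$, up to an $H^1$ error $C\tau\omega_l\mathcal E_l$. Using (5.11), (5.12) and $h+\epsilon_l\le\omega_l$, we find
$$
E_{l+1}\le(1+C\tau\omega_l)E_l+C\tau\omega_lh^k .
$$
By (5.15) and Gronwall's inequality, $E_l\le C_1h^k$ for $l\le n+1$.

With this improved bound, (5.4) and $\|\theta^l\|_{W^{1,\infty}}\le C(D_l+\eta)$ give
$$
D_{l+1}\le(1+C\tau\epsilon_l)D_l+C\tau\omega_lh^{k-1}.
$$
Hence $D_{n+1}\le C_2h^{k-1}$. The constants $C_1,C_2$ do not depend on $K$, so the choice $K=\max(1,C_1,C_2)$ closes the induction. The bounds on $\theta^n$ follow. ∎

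**Lemma 5.6.** *Under the hypotheses of Theorem 5.1,*
$$
\sup_{n\ge0}\|Y(\phi^n)-Y(\phi(t_n))\|_{H^1(\Omega^0)}\le C\tau .
$$

*Proof.* Now let $e^n=\phi(t_n)\circ(\phi^n)^{-1}-\mathrm{id}$ and $E_n=\|e^n\|_{H^1(\Omega^n)}$. We use Lemma 5.4 with $h=0$, $\theta=e^n$ and $G=\Omega(t_n)$.

The functions $e^n$ and $u(t_n)-u^n$ are uniformly bounded in $W^{2,\infty}$. In two dimensions,
$$
\|v\|_{W^{1,\infty}}\le C\|v\|_{H^1}^{1/2}\|v\|_{W^{2,\infty}}^{1/2}.
$$
Thus the lemma applies when $E_n$ is small, and (5.2) gives $\omega_n\le\epsilon_n+CE_n^{1/2}$.

By (4.14), $|\partial_t^2\phi|_1\le C(1+t)^{-r}$. So (5.13) holds with $w(t_n)$ in place of $w_h^n$, up to an error $C\tau^2(1+t_n)^{-r}$. As before,
$$
E_{n+1}\le\big(1+C\tau\epsilon_n+C\tau E_n^{1/2}\big)E_n+C\tau^2(1+t_n)^{-r}.
$$

Let $T_\tau=\tau^{-1/(r-1)}$. Since $r-1\ge9/4$, we have $T_\tau\tau^{1/2}\to0$ as $\tau\to0$. Induction and Gronwall's inequality therefore give $E_n\le C\tau$ for $t_n\le T_\tau+1$.

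After time $T_\tau$, both $\phi^n$ and $\phi(t)$ move by at most $CT_\tau^{1-r}=C\tau$ in $C^{1,1/2}$, by (4.13). Hence $E_n\le C\tau$ for all $n$. The remaining components of $Y$ are controlled by (5.2) and (5.3). ∎

### 5.4. Proof of Theorem 5.1

Set $\phi_h^n=\Theta^n\circ\phi^n$. Lemma 5.5 gives (i). Together with Lemma 5.4, it also gives
$$
\|Y_h^n-Y(\phi^n)\|_{H^1(\Omega^0)}\le Ch^k\qquad(n\le N).
$$
Lemma 5.6 then proves (ii) for $n\le N$. For $n>N$ we add the bound
$$
|Y(\phi(t_n))-Y(\phi(t_N))|_1\le Ct_N^{1-r}\le Ch^{\gamma(m-6)/4}\le Ch^k,
$$
which follows from (4.14).

For (iii), the set $\Omega_\eta^N\triangle\Omega^N$ is contained in the region swept out by $(\mathrm{id}+t\theta^N)(\partial\Omega^N)$, $0\le t\le1$. Its area is therefore at most $C\|\theta^N\|_{L^1(\partial\Omega^N)}\le Ch^k$. Mollification at scale $h$ gives the two-dimensional estimate
$$
\|\theta^N\|_{L^\infty}\le C|\log h|^{1/2}\|\theta^N\|_{H^1}+Ch\|\theta^N\|_{W^{1,\infty}}\le Ch^k|\log h|^{1/2},
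$$
which bounds $d_H(\Gamma^N_\eta,\partial\Omega^N)$. Finally, by (4.13), $\Omega^N$ differs from $\Omega_*$ by at most $Ct_N^{-r}\le Ch^k$ in both senses. ∎

## 6. Examples

**Example 6.1.** Up to a translation, the data used in [13, Section 5] are
$$
u_d=(1-|x|^2)^2,\qquad f=|x|^4-18|x|^2+9=u_d-\Delta u_d ,
$$
and $\Omega_*$ is the unit disk. Here $\beta=0$ and $a=8$, so Assumption 2.2 holds for every $m$. Given any $\gamma\in(0,1)$, we may choose $m$ so that Theorem 5.1 applies. For initial domains in the corresponding set $\mathcal B$, accuracy $O(h^k)$ is then reached in $O(h^{-\gamma})$ steps of a fixed size.

The operator $A=64MB$ is a Fourier multiplier whose $l$th eigenvalue is asymptotic to $32|l|^{-4}$. Hence there is no spectral gap, and the exponent in Lemma 4.3 cannot be improved.

The set $\mathcal B$ contains arbitrarily large deformations. Let $(\sigma_l,\varphi_l)$ be the normalized Neumann eigenpairs of $-\Delta$ on the unit disk. On the centered disk $B_R$, the residual $u-u_d$ has Neumann data $-4R(R^2-1)$. Expanding it in eigenfunctions gives
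$$
J(B_R)=8R^2(R^2-1)^2\sum_l\Big(\int_{\partial B_1}\varphi_l\,ds\Big)^2\big(1+\sigma_l/R^2\big)^{-2}.
$$
This has positive derivative for $R>1$. By symmetry the flow preserves centered disks, so their radii decrease to one. Thus $\mathcal B$ contains a smooth neighborhood of every $B_R$ with $R\ge1$. We have not proved that the two particular initial shapes used in [13] belong to $\mathcal B$.

**Example 6.2.** Let $\Omega_*$ be any smooth domain and $g$ any smooth function on $\Gamma_*$. Choose $u_d$ equal to $g(s)+Kz^2/2$ near $\Gamma_*$, and put $f=u_d-\Delta u_d$. Assumption 2.2 holds as soon as
$$
K>(m+2)\max_{\{g'=0\}}|g''| .
$$
If $g$ is not constant, the Hessian $L^*BL$ is not elliptic.

For data of this kind, the ratio in (A2) does limit the norms in which the flow decays rapidly.

**Proposition 6.3.** *Let Assumption 2.2 hold with $a>0$ on $\mathcal C$, and let all zeros of $\beta$ be simple. Let $\mu=a/|\beta'|$ at some local maximum $s_0$ of $u_d|_{\Gamma_*}$, and let $j\ge\mu-2$ be an integer. Then there are no $l\ge m+1$ and $\varpi\in L^1(0,\infty)$ such that*
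$$
\|\rho(t)\|_j\le\varpi(t)|\rho^0|_l
$$
*for all smooth $\rho^0$ with $|\rho^0|_l$ sufficiently small.*

*Proof.* Suppose that the estimate holds. Take a smooth $g\ge0$, $g\not\equiv0$, supported inside one of the two arcs of $\Gamma_*\setminus\mathcal C$ ending at $s_0$. Apply the estimate to $\rho^0=\varepsilon Mg$, and let $\varepsilon\to0$ using (4.12). This gives $\|e^{-tA}Mg\|_j\le C\varpi(t)$.

Hence $\bar\rho=\int_0^\infty e^{-tA}Mg\,dt$ belongs to $H^j$ and satisfies $A\bar\rho=Mg$. It follows that $\chi=BL\bar\rho\in H^{j+2}\subset C^{j+1}$ solves $L^*\chi=g$.

On either side of a zero $s_1$ of $\beta$, a nonzero solution of $L^*\chi=0$ is comparable in modulus to
$$
|s-s_1|^{-1-a(s_1)/\beta'(s_1)} .
$$
At a local minimum of $u_d|_{\Gamma_*}$ this is unbounded, so $\chi$ vanishes near every local minimum. Consequently $\chi=0$ on one side of $s_0$. On the other side, variation of constants and the sign of $g$ give $|\chi|\simeq|s-s_0|^{\mu-1}$.

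A $C^{j+1}$ function vanishing on one side of $s_0$ is $o(|s-s_0|^{j+1})$. This contradicts $j+1\ge\mu-1$. ∎

If $\mu$ is the smallest value of $|a/\beta'|$ on $\mathcal C$, Theorem 4.1 gives an integrable bound for $2\le j\le\mu-8$. In that case the range of norms with integrable decay is determined up to six derivatives.

## 7. Conclusion

For planar Neumann tracking problems satisfying Assumption 2.2, the optimal domain attracts the $H^1$ shape gradient flow at an algebraic rate, despite its compact Hessian. If $k\ge2$ and $m\ge4k+7$, the stopped unfitted scheme of [13] retains its finite-time order $\tau+h^k$ uniformly in time for every initial domain in the basin $\mathcal B$. With a mesh-independent step size, it recovers the optimal domain up to an area $O(h^k)$.

The analysis does not cover unattainable targets, small ratios in (A2), quadrature errors, or three dimensions. A description of the full basin of attraction and the behavior of the scheme without a stopping rule also remain open.
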